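# A Square-Root Law for Static Linear $k$-Hop Safe Control of First-Order Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how large a safe invariant set static linear $k$-hop feedback can guarantee for heterogeneous first-order agents with symmetric bounds on inputs, states and relative states. Size is measured by the largest scaled copy of the maximal controlled invariant set that is kept safe. Let $R$ bound the ratio of state bounds to relative-state bounds, and suppose that each agent's tightest relative bound involves a direct neighbor. In the worst case over networks, the best scaling factor is $\Theta(1/R)$ without communication and $\Theta(1/\sqrt R)$ for every $k\ge1$, with constants independent of $k$. The recent observer-based synthesis of Liu et al. certifies at most $2/R$ in the worst case. For this class, its guarantee can thus be raised to order $1/\sqrt R$ without any observer. It can be raised no higher while estimation errors are treated as perturbations of a static linear gain. In contrast, one controller state per agent secures a constant factor with no communication.

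## I. INTRODUCTION

Cooperating agents must often keep their states close to one another while respecting individual state and input limits. When the agents have different dynamics, an action that is safe for one may be impossible for another to follow. It is then natural to feed back the states of distant agents, in the hope of enlarging the invariant set [1] on which the network operates safely.

Distributed $k$-hop observers make such feedback possible over 1-hop links [2], [3]. Liu, Yan, Tian, Yu and Zhong [4] recently combined these observers with safety constraints. They treat the estimation error as a bounded perturbation of a static linear $k$-hop gain, and they compute the gain and a robust safety invariant (RSI) set from linear matrix inequalities (LMIs). Their conditions are sufficient ones. They leave open how much could be gained from better observers, less conservative certificates, or a larger $k$.

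Related limits are known for other objectives. In unconstrained linear-quadratic control, under regularity and graph-growth conditions, the loss from $k$-hop feedback decays exponentially in $k$ [5]. Limits on coherence under local static and dynamic feedback appear in [6], [7]. In $\ell^1$-optimal control, optimal linear state feedback may have to be dynamic [8], and static nonlinear feedback can replace it [9]. Distributed invariance with linear finite-memory policies is synthesized in [10]. Graphs of large girth are a standard source of lower bounds for local algorithms [11], [12], through arguments based on missing information. Such arguments cannot work for our examples, where a nonlinear law solves the problem without communicating. We know of no earlier matching bounds for the safe set attainable by static linear $k$-hop feedback.

This paper gives such bounds for first-order agents with symmetric constraints. The *safe fraction* of a controller is the largest factor by which the maximal controlled invariant set can be scaled and still be kept safe. With $R$ as in the abstract, the contributions are as follows.

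1. For every $R$ and $k\ge1$, we construct a network of stable, controllable agents, of degree at most 8, on which every static linear $k$-hop gain has safe fraction at most $4/\sqrt R$. On the same network, a saturation using no communication has safe fraction 1.

2. On every network in which each agent's tightest relative bound involves a neighbor, we construct a static linear gain with safe fraction $\Omega(1/\sqrt R)$. Each agent reads at most one neighbor. Static linear gains without communication guarantee only $\Theta(1/R)$.

3. We show that linear controllers with one state per agent and no communication achieve a safe fraction bounded below by an absolute constant.

## II. PRELIMINARIES AND PROBLEM FORMULATION

The vector of ones is $\mathbf 1$. We write $\operatorname{sat}_s(v)$ for the median of $-s,v,s$, and we set $0^0=1$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

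### A. Graph-Theoretic Preliminaries

Agents communicate over a finite connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with at least two nodes and graph distance $d(i,j)$. Its *girth* is the length of a shortest cycle. A matrix $S\in\mathbb R^{\mathcal V\times\mathcal V}$ has *range* $L$ if $S_{ij}=0$ whenever $d(i,j)>L$.

### B. Multi-Agent System

A *network* consists of $\mathcal G$, the dynamics

$$x_i(t+1)=a_ix_i(t)+u_i(t),\qquad a_i\in\mathbb R,\quad i\in\mathcal V,\tag{1}$$

and the constraint sets

$$\begin{aligned}\mathcal U&=\{u:\ |u_i|\le\bar u_i\ \ \forall i\},\\ \mathcal X&=\{x:\ |x_i|\le\bar x_i\ \ \forall i,\quad |x_i-x_p|\le b_{ip}\ \ \forall\{i,p\}\in\mathcal P\}.\end{aligned}\tag{2}$$

All bounds are positive, and $\mathcal P\supseteq\mathcal E$ is a set of pairs. When $\mathcal P$ consists of all pairs within $k$ hops, this is the scalar, symmetric case of the model in [4]. We write $A=\operatorname{diag}(a_i)$.

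**Assumption 1.** For each agent $i$, the smallest bound $b_{ip}$ with $\{i,p\}\in\mathcal P$ is attained at a 1-hop neighbor $p$.

This holds, for example, if the bounds are a nondecreasing function of distance. For $R\ge1$, let $\mathfrak N_R$ be the class of networks that satisfy Assumption 1 and have $\max\{\bar x_i,\bar x_p\}\le Rb_{ip}$ for all $\{i,p\}\in\mathcal P$.

A trajectory is *safe* if $x(t)\in\mathcal X$ and $u(t)\in\mathcal U$ for all $t\ge0$. The initial states of safe trajectories form the maximal controlled invariant set $\mathcal C$. This set is compact, convex and symmetric, and safe trajectories remain in it. The input $u=-Ax$ shows that it contains a neighborhood of the origin.

### C. Control System

A *$k$-hop gain* is a feedback $u=Kx$ in which $K$ is constant and has range $k$.

**Definition 1.** A controller is *safe on* a set if every closed-loop trajectory starting there is safe. Its *safe fraction* is the supremum of the $\lambda\in[0,1]$ for which it is safe on $\lambda\mathcal C$. Controller states, if any, start at zero.

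If a gain is safe on $\lambda\mathcal C$, the closed convex hull of the resulting trajectories is a safe invariant set containing $\lambda\mathcal C$.

**Remark 1.** The RSI property in [4, Def. 3] is required for all perturbations in a set containing zero. The input bound in [4, Thm. 6] is likewise certified for all estimation errors in a ball around zero. Hence the nominal $k$-hop gain, with exact remote states, is safe on the RSI set. A limit for $k$-hop gains therefore applies to every certificate of this kind, whatever the observer, the solver, or the shape of the set.

### D. Problem Formulation

**Problem 1.** Determine, up to absolute constants,

$$\Lambda_k(R):=\inf_{\text{networks in }\mathfrak N_R}\ \ \sup_{k\text{-hop gains }K}\ \ (\text{safe fraction of }K).\tag{3}$$

The gain may be designed with complete knowledge of the network.

## III. LIMITS OF STATIC $k$-HOP FEEDBACK

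We place fast agents at one end of a network and slow agents at the other, and show that static local gains cannot interpolate well between them.

### A. Layered Networks

**Definition 2.** Let $M=\lceil R\rceil$ and $\zeta=2^{-M}/(10R)$. A *layered graph* consists of disjoint copies $H_0,\dots,H_M$ of a connected graph $H$, with a perfect matching between each pair of consecutive copies. The associated *layered network* has any chosen $\mathcal P\supseteq\mathcal E$, bounds $\bar x_i=1$ and $b_{ip}=d(i,p)/R$, and

$$(a_i,\bar u_i)=\begin{cases}(0,\zeta),&i\in H_0,\\(0,1),&i\in H_m,\ 0<m<M,\\(1-\zeta,\zeta),&i\in H_M.\end{cases}\tag{4}$$

When $H$ is a single node, we call the network the *chain*.

Every layered network belongs to $\mathfrak N_R$. Its set $\mathcal X$ is the unit ball of the norm

$$\|x\|:=\max\Big\{\max_i|x_i|,\ R\max_{\{i,j\}\in\mathcal E}|x_i-x_j|\Big\}.\tag{5}$$

We also write $\|\cdot\|$ for the induced matrix norm.

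**Lemma 1.** In a layered network, $\mathcal C=\mathcal X$. The following feedback has safe fraction 1: $u_i=\operatorname{sat}_{m/R}((1-\zeta)x_i)$ on $H_m$ for $0<m<M$, and $u_i=0$ elsewhere.

All proofs are collected in the Appendix.

**Remark 2.** The LMIs of [4, Def. 4] confine a scalar agent to $|x_i|\le\sqrt{L_i}$. Their relative-state and input conditions imply $|a_i+K_{ii}|\sqrt{L_i}\le b_{ip}$ and $|K_{ii}|\sqrt{L_i}\le\bar u_i$. For $i\in H_M$ this gives $\sqrt{L_i}\le(1/R+\zeta)/(1-\zeta)<2/R$. So on a layered network, the LMIs either are infeasible or certify a fraction below $2/R$.

### B. An Obstruction from Doubling the Time

For a gain $K$ on a layered network, let $T=A+K$ and $y(t)=T^t\mathbf 1$. Let $f_m(t)$ be the mean of $y(t)$ over $H_m$. A diagonal gain satisfies $y_i(2t)=y_i(t)^2$. The next lemma shows that even an approximate form of this identity limits safety.

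**Lemma 2.** Let $K$ be safe on $\mathcal X/\gamma$, where $1\le\gamma\le R/8$. Suppose that, for some integer $1\le n\le M$,

$$|f_m(2t)-f_m(t)^2|\le\tfrac18\qquad\text{for all }m\text{ and all }t\in\{1,2,4,\dots,2^{n-1}\}.\tag{6}$$

Then $n\lfloor R/(8\gamma)\rfloor<M$.

The main step is to show that, when the girth is large, every bounded local matrix acts like a diagonal one on average. The error does not depend on the range.

**Lemma 3.** Let $L\ge1$, let $H$ be 6-regular, and let the layered graph have girth greater than $4L+2$. If $S$ has range $L$, then for all $x$ and $m$,

$$\Big|\frac1{|H_m|}\sum_{i\in H_m}\big[(Sx)_i-(S\mathbf 1)_i\,x_i\big]\Big|\le\frac{3\|S\|\,\|x\|}{2R}.\tag{7}$$

To pass from (7) to (6), we also need each layer to be an expander.

**Lemma 4.** For all $M$ and $g$, there is a layered graph of girth greater than $g$ in which $H$ is 6-regular and has second largest adjacency eigenvalue at most $2\sqrt5$.

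**Theorem 1.** Let $R\ge1$.

**a)** On the chain, every 0-hop gain has safe fraction at most $8/R$.

**b)** For every $k\ge1$, there is a layered network of degree at most 8 on which every $k$-hop gain has safe fraction at most $4/\sqrt R$.

The network in b) depends on $k$. It is very large, since its girth exceeds $4k2^{\lceil R\rceil}$. Section V gives a weaker limit with only $\lceil R\rceil+1$ agents.

## IV. SAFE CONTROLLER DESIGN

We now match Theorem 1. We first assign each agent a target response that varies slowly across the network. We realize this response with one controller state, and then approximate it with a static 1-hop gain.

### A. Normalization and Target Responses

For an arbitrary network, define

$$r_i=\max_{x\in\mathcal C}x_i,\qquad w_i=\frac{x_i}{r_i},\qquad\omega_i=\frac{4\bar u_i}{r_i},\qquad\ell_{ip}=\frac{2b_{ip}}{\max\{r_i,r_p\}}.\tag{8}$$

Let $D_{ij}$ be the shortest-path distance in $(\mathcal V,\mathcal P)$ with edge lengths $\ell$, and let

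$$\mathcal B=\{w:\ |w_i|\le1,\ |w_i-w_j|\le D_{ij}\ \ \forall i,j\}.$$

We specify controllers by their closed-loop updates $w_i^+$. The corresponding input is $u_i=r_i(w_i^+-a_iw_i)$.

**Lemma 5.** We have $|r_i-r_p|\le b_{ip}$ on $\mathcal P$, and $x\in\mathcal C$ implies $w\in\mathcal B$. Let $\gamma\ge1$. Suppose that a linear controller gives, for all $w(0)\in\mathcal B$, all $t$ and $i$, and all $\{i,p\}\in\mathcal P$,

$$|w_i(t)|\le\gamma,\qquad|w_i(t)-w_p(t)|\le\gamma\ell_{ip},\qquad|w_i(t+1)-a_iw_i(t)|\le\gamma\omega_i.\tag{9}$$

Then its safe fraction is at least $1/(4\gamma)$.

Since safe trajectories exist, nearby agents with weak inputs must have similar poles.

**Lemma 6.** There are $\alpha_i\in[-1,1]$ such that, with $\delta_i=1-|\alpha_i|$,

$$|\alpha_i-a_i|\le\omega_i,\qquad|\alpha_i-\alpha_j|\le2D_{ij},\tag{10}$$

$$|\alpha_i-\alpha_j|\le6\omega_i+4\omega_j+12D_{ij}\delta_i\qquad\text{if }D_{ij}\le\tfrac14.\tag{11}$$

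**Definition 3.** Let $\sigma_j\in\{-1,1\}$ be the sign of $\alpha_j$, with $\sigma_j=1$ if $\alpha_j=0$. Agent $s$ is an *anchor* if $\delta_s\ge\min\{1/2,\,12\omega_s\}$. For an anchor, set $\delta_s'=\delta_s$ if $\delta_s\ge1/2$, and $\delta'_s=\delta_s-6\omega_s$ otherwise.

Let $\Delta_j$ be the $D$-distance from $j$ to the nearest anchor, with $\Delta_j=\infty$ if there is none. Put $\eta=10^{-4}$ and

$$\mathcal W=\{j:\Delta_j\le4\eta\},\qquad\theta_j=\min\{1,\max\{0,\,3-\Delta_j/\eta\}\}.$$

Given a parameter $Q\ge1$, define for $j\in\mathcal W$

$$\rho_j=\max_{s\text{ anchor}}\delta'_s(1-100D_{sj}),\qquad\tilde\rho_j=\rho_j\,Q^{-\min\{1,\Delta_j/\eta\}}.\tag{12}$$

The *target response* of agent $j$ is

$$\varphi_j(t)=\sigma_j^t\big[1-\theta_j+\theta_j(1-\tilde\rho_j)^t\big],\tag{13}$$

read as $\sigma_j^t$ outside $\mathcal W$.

Thus anchors decay at about their natural rates, distant agents hold their magnitudes, and the agents in between mix the two behaviors.

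**Lemma 7.** The following statements hold.

**a)** For $i,j\in\mathcal W$, we have $0<\rho_j\le1$ and $\rho_i\ge(1-1100D_{ij})\rho_j$.

**b)** For $j\in\mathcal W$, we have $|\sigma_j(1-\tilde\rho_j)-a_j|\le25\omega_j$. Every non-anchor $j$ satisfies $|\sigma_j-a_j|\le13\omega_j$, and also $\rho_j\le24\omega_j$ if $j\in\mathcal W$.

**c)** For all $i,j,t$, we have $|\varphi_j(t)|\le1$ and $|\varphi_i(t)-\varphi_j(t)|\le C(1+\ln Q)D_{ij}$.

### B. One Controller State and No Communication

Take $Q=1$. An agent with $\theta_j=0$ uses $w_j^+=\sigma_jw_j$. Every other agent keeps a scalar state $q_j$, with $q_j(0)=0$, and uses

$$e_j=\theta_jw_j+(1-\theta_j)q_j,\qquad w_j^+=\sigma_j(w_j-\rho_je_j),\qquad q_j^+=\sigma_j(q_j-\rho_je_j).\tag{14}$$

**Theorem 2.** On every network (1)–(2), this controller has safe fraction at least an absolute constant $c>0$. Neither Assumption 1 nor a bound $R$ is needed.

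### C. A Static One-Hop Gain

A static gain has no state $q_j$. We store the same information in the difference between two adjacent agents, scaled by $h:=R^{-1/2}$. This use of the plant state to carry information is in the spirit of signaling in decentralized control [13].

For a network in $\mathfrak N_R$, round each $\ell_{ij}$ with $\{i,j\}\in\mathcal E$ up to an integer power of two. Let $\kappa_j$ be the smallest rounded length at $j$. Then $\kappa_j\ge2/R$.

**Lemma 8.** We have $\min\{1,\kappa_i\}\le4\ell_{ip}$ whenever $\{i,p\}\in\mathcal P$. Moreover, the set $\mathcal T=\{j:\kappa_j\le\eta h/3\}$ can be partitioned into *clusters* with the following structure.

- Each cluster has two adjacent agents $o,o'$ with $\ell_{oo'}\le\kappa_o=\kappa_{o'}$. Its other members are *followers*.
- Each follower $j$ has an adjacent *parent* $\pi(j)$ in the cluster, with $\ell_{j\pi(j)}\le\kappa_j$ and $\kappa_{\pi(j)}\le\kappa_j$. If the parent is a follower, then $\kappa_{\pi(j)}\le\kappa_j/2$.

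In particular, every member $j$ satisfies $\kappa_o\le\kappa_j$ and $D_{oj}\le3\kappa_j\le\eta$.

**Definition 4.** Take $Q=R$, and call a cluster *active* if $0<\theta_o<1$. In an active cluster, write $(\sigma,\theta,\rho)=(\sigma_o,\theta_o,\rho_o)$ and use

$$\begin{aligned}e&=\theta w_o+(1-\theta)(w_{o'}-w_o)/h,\\ w_o^+&=\sigma\big(w_o-\tfrac\rho R\,e\big),\qquad w_{o'}^+=\sigma\big(w_{o'}-(1+h)\tfrac\rho R\,e\big),\\ w_j^+&=\sigma\big(w_j+\rho(w_{\pi(j)}-w_j)\big)\quad\text{for each follower }j.\end{aligned}\tag{15}$$

Every agent outside the active clusters uses $w_j^+=\sigma_j(1-\tilde\rho_j)w_j$ if $\theta_j\ge1/2$, and $w_j^+=\sigma_jw_j$ otherwise.

**Theorem 3.** On every network in $\mathfrak N_R$, Definition 4 gives a 1-hop gain with safe fraction at least $c/\sqrt R$. Each agent reads at most one neighbor.

The exponent comes from balancing two errors. Across a link with normalized bound of order $1/R$, storing a signal of size $h$ exceeds the bound by a factor $hR$. Reading the signal back amplifies the initial difference by $1/h$. Both factors equal $\sqrt R$ for our choice of $h$.

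This gain uses no remote estimates, so the observer-induced perturbation of [4] vanishes. If Assumption 1 fails, Theorem 3 can be applied with $\mathcal E$ replaced by $\mathcal P$. For the constraint pairs of [4], that gives a $k$-hop gain with the same guarantee.

Combining these results solves Problem 1.

**Theorem 4.** There is an absolute constant $c>0$ such that, for all $R\ge1$ and $k\ge1$,

$$\frac1{2R}\le\Lambda_0(R)\le\frac8R,\qquad\qquad\frac c{\sqrt R}\le\Lambda_1(R)\le\Lambda_k(R)\le\frac4{\sqrt R}.$$

## V. CASE STUDY

Theorem 4 concerns the worst case, and a longer range can help on a fixed network. Consider the chain, with agents $0,\dots,M$. The $M$-hop gain given by $u_m=(m/M)(1-\zeta)x_M$ for $0<m<M$ and $u_0=u_M=0$ maps $\mathcal X$ into itself with admissible inputs. Its safe fraction is therefore 1. However, any constant fraction requires a range proportional to the length of the chain.

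**Theorem 5.** On the chain, every $k$-hop gain with $1\le k<R$ has safe fraction at most $72/\log_2(R/k)$.

The restriction to first-order agents in Theorems 2 and 3 is necessary. Consider a path of agents $0,\dots,k+1$ with states $(\xi_i,z_i)\in[-1,1]^2$ and constraints $|\xi_i-\xi_{i+1}|\le1/R$. Let $(\xi_0,z_0)^+=(z_0,0)$, and let $(\xi_i,z_i)^+=(u_i,0)$ with $|u_i|\le1$ for $i\ge1$.

The state with $z_0=1$ and all other entries zero lies in $\mathcal C$, because all $\xi_i$ can move to 1 and then to 0. Starting from $\lambda$ times this state, agent $k+1$ sees only zeros within $k$ hops. A linear $k$-hop controller, static or dynamic, therefore gives $\xi_{k+1}(1)=0$, while $\xi_0(1)=\lambda$. Safety forces $\lambda\le(k+1)/R$.

## VI. CONCLUSION

For first-order agents with symmetric constraints and Assumption 1, the best worst-case safe fraction of static linear $k$-hop feedback has order $1/\sqrt R$ for every $k\ge1$. One neighbor per agent attains this order, and exact knowledge of more distant states does not improve it. A single controller state removes the dependence on $R$.

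The constants have not been optimized. The results concern invariance and scaled copies of $\mathcal C$, and make no claim about asymptotic stability or volume. It remains open whether the limit $O(1/\sqrt R)$ also holds for static gains of unrestricted range.

## APPENDIX

***Proof of Lemma 1.*** For $x\in\mathcal X$ the inputs are admissible, and $x_i^+=\operatorname{sat}_{m/R}((1-\zeta)x_i)$ on every layer, including $m=0$ and $m=M$. Since
$$|\operatorname{sat}_s(v)-\operatorname{sat}_{s'}(v')|\le\max\{|s-s'|,|v-v'|\},$$
adjacent successor states differ by at most $1/R$. They are also bounded by 1, so $x^+\in\mathcal X$. ∎

***Proof of Lemma 2.*** Safety and linearity give $\|y(t)\|\le\gamma$ and $|y_i(t+1)-a_iy_i(t)|\le\gamma\bar u_i$. Averaging over a matching gives $|f_{m+1}(t)-f_m(t)|\le\gamma/R$. On the end layers,
$$|f_0(1)|\le\gamma\zeta\le\tfrac1{10},\qquad f_M(t)\ge1-t(1+\gamma)\zeta\ge\tfrac45\quad\text{for }t\le2^M.$$

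Let $m_s=\min\{s\lfloor R/(8\gamma)\rfloor,M\}$. We claim that $|f_{m_s}(2^s)|\le3/8$ for $0\le s\le n$. This holds for $s=0$. If it holds for some $s<n$, then $|f_{m_{s+1}}(2^s)|\le3/8+1/8=1/2$. Now (6) gives $|f_{m_{s+1}}(2^{s+1})|\le1/4+1/8$, which proves the claim. Since $f_M(2^n)\ge4/5$, we conclude that $m_n<M$. ∎

***Proof of Lemma 3.*** We construct vectors $g_{ij}=-g_{ji}\in\mathbb R^{\mathcal V}$, indexed by the oriented edges of $H_m$, such that

$$\|g_{ij}\|\le\tfrac12\|x\|,\qquad\sum_{j\sim i}g_{ij}(z)=x_z-x_i\quad\text{whenever }d(i,z)\le L.\tag{16}$$

Here $j\sim i$ ranges over the six neighbors of $i$ in $H_m$.

*Auxiliary functions.* For $i\in H_m$ and $d(i,z)\le L$, the shortest path from $i$ to $z$ is unique. By induction on its length, define
$$G_i(z)=\begin{cases}\big(x_z-x_i+G_{i'}(z)\big)/5,&\text{if the path starts with an edge }\{i,i'\}\text{ of }H_m,\\(x_z-x_i)/6,&\text{otherwise.}\end{cases}$$
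In particular, $G_i(i)=0$. Since $|x_z-x_i|\le2\|x\|$ and $(2+\frac12)/5=\frac12$, induction gives $|G_i(z)|\le\|x\|/2$.

Suppose that the path from $i$ to $z'$ extends the path to $z$ by one edge. Then

$$|G_i(z')-G_i(z)|\le\tfrac14|x_{z'}-x_z|.\tag{17}$$

Indeed, if $z=i$, the left side is $|x_{z'}-x_z|$ divided by 5 or 6. Otherwise both paths start with the same edge, and (17) follows by induction from $(1+\frac14)/5=\frac14$ and $\frac16\le\frac14$.

*Construction of $g_{ij}$.* Fix an edge $\{i,j\}$ of $H_m$. By the girth assumption, the nodes within distance $L$ of $\{i,j\}$ induce a tree whose distances agree with those of $\mathcal G$. On this tree, set $g_{ij}(z)=G_i(z)$ if $z$ is closer to $i$, and $g_{ij}(z)=-G_j(z)$ otherwise.

This function vanishes at $i$ and $j$. By (17), it is therefore Lipschitz with constant $\|x\|/(4R)$. Extend it to $\mathcal V$ by McShane's formula [14],
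$$v\mapsto\min_z\big\{g_{ij}(z)+\|x\|\,d(v,z)/(4R)\big\},$$
and truncate at $\pm\|x\|/2$. Do this for one orientation of each edge, and set $g_{ji}=-g_{ij}$. The norm bound in (16) follows.

If $d(i,z)\le L$, the sum in (16) equals $5G_i(z)-G_{i'}(z)$ or $6G_i(z)$, according to the two cases in the definition of $G_i$. Both equal $x_z-x_i$.

*Summation.* Row $i$ of $S$ is supported within distance $L$ of $i$. Hence (16) gives
$$\sum_{i\in H_m}\big[(Sx)_i-(S\mathbf 1)_ix_i\big]=\sum_{i\in H_m}\sum_{j\sim i}(Sg_{ij})_i=\sum_{\{i,j\}}\big[(Sg_{ij})_i-(Sg_{ij})_j\big].$$
The last sum runs over the $3|H_m|$ edges of $H_m$. Each term has absolute value at most $\|Sg_{ij}\|/R\le\|S\|\|x\|/(2R)$. ∎

***Proof of Lemma 4.*** Lubotzky, Phillips and Sarnak [15] constructed connected 6-regular graphs of arbitrarily large girth with second largest eigenvalue at most $2\sqrt5$. Choose such an $H$ with girth greater than $g$ and more than $8^{g+3}$ nodes.

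We use an edge switching in the style of Erdős and Sachs [16]. Choose the matchings to maximize the girth $g'$ of the layered graph and, subject to this, to minimize the number of cycles of length $g'$. Suppose that $g'\le g$. A shortest cycle then contains a matching edge $\{u,v\}$ with $u\in H_m$ and $v\in H_{m+1}$.

Since degrees are at most 8, the same matching has an edge $\{u',v'\}$ with $u'\in H_m$ and $d(u,u')>g+2$. The two edges are at distance greater than $g$. Replace them by $\{u,v'\}$ and $\{u',v\}$.

A cycle through exactly one new edge contains an old path from $\{u,v\}$ to $\{u',v'\}$, so it is longer than $g$. A cycle through both new edges contains either such a path or an old path from $u$ to $v$ that avoids the edge $\{u,v\}$. A path of the second kind has length at least $g'-1$, so the cycle is longer than $g'$. The switch thus destroys a cycle of length $g'$ and creates none of length at most $g'$. This contradicts the choice of matchings. ∎

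***Proof of Theorem 1.*** **a)** If the safe fraction exceeds $8/R$, the gain is safe on $\mathcal X/\gamma$ with $\gamma=R/8>1$. Since $T$ is diagonal and each layer is one node, $f_m(2t)=f_m(t)^2$. Lemma 2 with $n=M$ gives $M<M$, a contradiction.

**b)** Take the graph of Lemma 4 with $g=4k2^M$. Suppose that some $k$-hop gain has safe fraction greater than $4/\sqrt R$. Then $R>16$, and the gain is safe on $\mathcal X/\gamma$ with $\gamma=\sqrt R/4\in[1,R/8]$. In particular, $\|T^t\|\le\gamma$ for all $t$.

For $1\le t\le2^{M-1}$, apply Lemma 3 with $S=T^t$, $L=kt$ and $x=y(t)$. This gives
$$\Big|f_m(2t)-\frac1{|H_m|}\sum_{i\in H_m}y_i(t)^2\Big|\le\frac{3\gamma^2}{2R}=\frac3{32}.$$
The Laplacian of $H_m$ has spectral gap at least $6-2\sqrt5>3/2$. Summing over the edges of $H_m$, we obtain
$$0\le\frac1{|H_m|}\sum_{i\in H_m}y_i(t)^2-f_m(t)^2\le\frac2{3|H_m|}\sum_{\{i,j\}}\big(y_i(t)-y_j(t)\big)^2\le\frac{2\gamma^2}{R^2}\le\frac1{128}.$$
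So (6) holds with $n=M$. This contradicts Lemma 2, because $\lfloor R/(8\gamma)\rfloor\ge1$. ∎

***Proof of Lemma 5.*** A point of $\mathcal C$ with $x_i=r_i$ shows that $r_p\ge r_i-b_{ip}$, and the roles of $i$ and $p$ can be exchanged. Order the pair so that $r_i\ge r_p$, and use the identity
$$r_i(w_i-w_p)=(x_i-x_p)-(r_i-r_p)w_p.$$
For $x\in\mathcal C$ it gives $|w_i-w_p|\le\ell_{ip}$, so $w\in\mathcal B$. Under (9), it gives $|x_i-x_p|\le3\gamma b_{ip}$. In addition, (9) gives $|x_i|\le\gamma\bar x_i$ and $|u_i|\le4\gamma\bar u_i$. Scaling the initial state by $1/(4\gamma)$ proves the claim. ∎

***Proof of Lemma 6.*** For each $i$, choose a normalized safe trajectory $w^i(\cdot)$ with $w^i_i(0)=1$. It stays in $\mathcal B$. Put $c_i=w^i_i(1)$, so that

$$|c_i|\le1,\qquad|c_i-a_i|\le\omega_i/4.\tag{18}$$

For every $j$,
$$|c_i-c_j|\le|c_i-w^i_j(1)|+|w^i_j(1)-c_jw^i_j(0)|+|c_j|\,|w^i_j(0)-1|\le2D_{ij}+\omega_j/2.$$
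Define $\alpha_j=\min_i(c_i+2D_{ij})$. This function is 2-Lipschitz and satisfies $\max\{-1,c_j-\omega_j/2\}\le\alpha_j\le c_j$. Thus $|\alpha_j-a_j|\le3\omega_j/4$, which proves (10). It also follows that every safe trajectory satisfies

$$|w_j(t+1)-\alpha_jw_j(t)|\le\omega_j.\tag{19}$$

For (11), we may assume $\alpha_i\ge0$. Otherwise, negate all the $\alpha_j$ and multiply the trajectory by $(-1)^t$, which preserves (19) and membership in $\mathcal B$.

Write $p(t)=w^i_i(t)$ and $z(t)=w^i_i(t)-w^i_j(t)$, so that $|z(t)|\le D_{ij}$. By (19), $p(t)\ge1-t(\delta_i+\omega_i)$. With $\tau=\lceil1/(\delta_i+\omega_i)\rceil$, the mean of $p(t)$ over $0\le t<\tau$ is therefore at least $1/2$. Again by (19),
$$(\alpha_i-\alpha_j)p(t)=z(t+1)-z(t)+(1-\alpha_j)z(t)+n(t),\qquad|n(t)|\le\omega_i+\omega_j.$$
Averaging over $0\le t<\tau$ gives
$$\tfrac12|\alpha_i-\alpha_j|\le2D_{ij}(\delta_i+\omega_i)+\big(\delta_i+|\alpha_i-\alpha_j|\big)D_{ij}+\omega_i+\omega_j.$$
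For $D_{ij}\le1/4$, this rearranges to (11). ∎

***Proof of Lemma 7.*** Every anchor $s$ has $0<\delta_s/2\le\delta'_s\le\delta_s$. We first show that, for every $j$,

$$\delta'_s(1-24D_{sj})\le\delta_j+4\omega_j.\tag{20}$$

This is trivial if $D_{sj}>1/4$. If $\delta_s\ge1/2$, then (10) gives $\delta_j\ge\delta_s(1-4D_{sj})$. In the remaining case, (11) gives $\delta_j+4\omega_j\ge\delta'_s-12D_{sj}\delta_s$, and we use $\delta_s\le2\delta'_s$.

**a)** Let $s_0$ be an anchor nearest to $j$. Then $1\ge\rho_j\ge\delta_{s_0}/4>0$. Let $s$ attain the maximum in (12). Since $\rho_j>0$, we have $D_{sj}<1/100$, and hence $D_{ss_0}<1/48$.

If $\delta_{s_0}\ge1/2$, then $\delta'_s\le2\delta_{s_0}$. Otherwise $4\omega_{s_0}\le\delta_{s_0}/3$, and (20) gives $\delta'_s\le\frac83\delta_{s_0}$. In both cases $\delta'_s\le11\rho_j$. Therefore
$$\rho_i\ge\rho_j-100\delta'_sD_{ij}\ge(1-1100D_{ij})\rho_j.$$

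**b)** By (20), $\rho_j\le\delta_j+4\omega_j$ on $\mathcal W$. For an anchor, we also have $\tilde\rho_j=\rho_j\ge\delta_j-6\omega_j$. For a non-anchor, $\delta_j<12\omega_j$, and so $0<\tilde\rho_j\le\rho_j\le24\omega_j$ if $j\in\mathcal W$. The claims now follow from $\alpha_j=\sigma_j(1-\delta_j)$ and (10).

**c)** The bound $|\varphi_j|\le1$ follows from a), so we may assume $D_{ij}\le\eta$.

If $\sigma_i\ne\sigma_j$, then $|\alpha_i|+|\alpha_j|\le2D_{ij}$. Both agents are then anchors with $\delta\ge1/2$, so $0\le1-\rho_i\le|\alpha_i|$, and likewise for $j$. Thus $|\varphi_i(t)-\varphi_j(t)|\le2D_{ij}$.

Now let $\sigma_i=\sigma_j$. If $\theta_i=\theta_j=0$, the responses coincide. Otherwise both agents lie in $\mathcal W$, and $|\theta_i-\theta_j|\le D_{ij}/\eta$. Order them so that $\tilde\rho_j\ge\tilde\rho_i$. Then
$$\big|(1-\tilde\rho_i)^t-(1-\tilde\rho_j)^t\big|\le(\tilde\rho_j-\tilde\rho_i)\sum_{n\ge0}(1-\tilde\rho_j)^n=1-\frac{\tilde\rho_i}{\tilde\rho_j}.$$
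By a) and (12), the right side is at most
$$1-(1-1100D_{ij})\,Q^{-D_{ij}/\eta}\le(1100+\eta^{-1}\ln Q)\,D_{ij}.$$
Substituting into (13) proves c). ∎

***Proof of Theorem 2.*** By (14), $e_j(t)=\sigma_j^t(1-\rho_j)^t\theta_jw_j(0)$. Summing the updates gives $w_j(t)=\varphi_j(t)w_j(0)$, which also holds when $\theta_j=0$. For $w(0)\in\mathcal B$, Lemma 7c) yields the first two bounds in (9) with $\gamma=C$.

If $\theta_j\in\{0,1\}$, the input bound follows directly from Lemma 7b). Otherwise $j$ is a non-anchor in $\mathcal W$, and
$$|w_j^+-a_jw_j|\le|\sigma_j-a_j|+\rho_j\le37\omega_j.$$
Lemma 5 completes the proof. ∎

***Proof of Lemma 8.*** The first claim is trivial if $\ell_{ip}\ge1$. Otherwise, Lemma 5 gives $r_i\ge\frac12\max\{r_i,r_p\}$. By Assumption 1, some neighbor $j$ has $b_{ij}\le b_{ip}$. Hence $\kappa_i\le2\ell_{ij}\le4b_{ip}/r_i\le4\ell_{ip}$.

Call an edge $\{i,j\}\in\mathcal E$ inside $\mathcal T$ *balanced* if its rounded length equals both $\kappa_i$ and $\kappa_j$. Choose a maximal matching of balanced edges, and use its edges as the pairs $\{o,o'\}$.

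For each unmatched $j\in\mathcal T$, let $\pi(j)$ be the other end of an edge of rounded length $\kappa_j$. Then $\kappa_{\pi(j)}\le\kappa_j$, so $\pi(j)\in\mathcal T$. If equality holds, the edge is balanced, and maximality forces $\pi(j)$ to be matched. Otherwise $\kappa_{\pi(j)}\le\kappa_j/2$.

Following parents from $j$ thus reaches a matched pair along a path of length at most $2\kappa_j$. Assign $j$ to the cluster of that pair. The pair's own edge adds at most $\kappa_j$ to the distance from $o$. ∎

***Proof of Theorem 3.*** The information pattern is clear from Definition 4. Fix $w(0)\in\mathcal B$. We show that, for all $j$ and $t$,

$$|w_j(t)-\varphi_j(t)w_j(0)|\le C\min\{1,\kappa_j/h\}.\tag{21}$$

*Agents outside active clusters.* The left side of (21) is at most $\min\{\theta_j,1-\theta_j\}$. If $j\notin\mathcal T$, then $\kappa_j/h>\eta/3$, and (21) follows. If $j$ lies in an inactive cluster, then $\theta_o\in\{0,1\}$. The left side is then at most $|\theta_j-\theta_o|\le3\kappa_j/\eta$.

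*The pair of an active cluster.* Here $2\eta<\Delta_o<3\eta$, so $\tilde\rho_o=\rho/R$. Put $v_j(t)=\sigma^tw_j(t)$ and $\psi(t)=1-(1-\rho/R)^t$. From (15), $e^+=\sigma(1-\rho/R)e$. Hence
$$v_o(t)=w_o(0)-\psi(t)e(0),\qquad v_{o'}(t)=w_{o'}(0)-(1+h)\psi(t)e(0).$$
Also $|e(0)-\theta w_o(0)|\le(1-\theta)\kappa_o/h\le1-\theta$, so $|e(0)|\le1$. Since $\sigma^t\varphi_o(t)=1-\theta\psi(t)$ and $\kappa_o\ge2h^2$,

$$|w_o(t)-\varphi_o(t)w_o(0)|\le\frac{\kappa_o}h,\qquad|v_{o'}(t)-v_o(t)|\le\kappa_o+h\le\frac{2\kappa_o}h.\tag{22}$$

Moreover, $v_o$ and $v_{o'}$ each change by at most $2\rho/R\le\rho\kappa_o$ per step.

*Followers.* Let $z_j=v_{\pi(j)}-v_j$. Then $|z_j(0)|\le\kappa_j$ and
$$z_j(t+1)=(1-\rho)z_j(t)+v_{\pi(j)}(t+1)-v_{\pi(j)}(t).$$
Suppose that $v_{\pi(j)}$ changes by at most $\rho\kappa_{\pi(j)}\le\rho\kappa_j$ per step. Then $|z_j(t)|\le\kappa_j$ for all $t$, and so $v_j$ changes by at most $\rho\kappa_j$ per step. By induction outward from the pair, both conclusions hold for every follower.

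The gaps $z$ along the path from $j$ to the pair sum to at most $2\kappa_j$ in absolute value. Together with (22), this gives
$$|w_j(t)-\varphi_o(t)w_o(0)|\le5\kappa_j/h$$
for every member $j$. By Lemma 7c) and $D_{oj}\le3\kappa_j$,
$$|\varphi_o(t)w_o(0)-\varphi_j(t)w_j(0)|\le C(1+\ln R)\kappa_j.$$
Since $1+\ln R\le2/h$ and $\kappa_j\le h$, (21) follows.

*State constraints.* By (21), $|w_j(t)|\le C$. For $\{i,p\}\in\mathcal P$, Lemma 8 gives $\min\{1,\kappa_i/h\}\le4\ell_{ip}/h$, and likewise for $p$. Hence (21) and Lemma 7c) yield $|w_i(t)-w_p(t)|\le C\sqrt R\,\ell_{ip}$.

*Input constraints.* Outside active clusters, Lemma 7b) gives $|w_j^+-a_jw_j|\le C\omega_j$.

A member $j$ of an active cluster has $\eta<\Delta_j<4\eta$, so it is a non-anchor in $\mathcal W$. Then $|\alpha_j|>1/2$ and $|\alpha_j-\alpha_o|\le2\eta$, which gives $\sigma_j=\sigma$. Lemma 7 also gives $\rho\le2\rho_j\le48\omega_j$. Therefore
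$$|w_j^+-a_jw_j|\le|\sigma-a_j|\,|w_j|+\rho\kappa_j\le C\omega_j.$$
So (9) holds with $\gamma=C\sqrt R$, and Lemma 5 applies. ∎

***Proof of Theorem 4.*** Every 1-hop gain is a $k$-hop gain. In view of Theorems 1 and 3, only the bound $\Lambda_0(R)\ge1/(2R)$ remains. Use $u_i=(c_i-a_i)x_i$, with $c_i$ from (18). For $x(0)\in\mathcal C/(2R)$, we get $|x_i(t)|\le r_i/(2R)\le b_{ip}/2$ for every $\{i,p\}\in\mathcal P$, and $|u_i(t)|\le\bar u_i$. The trajectory is therefore safe. ∎

***Proof of Theorem 5.*** We may assume $\log_2(R/k)>72$. Put $\gamma=\lfloor\log_2(R/k)/36\rfloor$ and $n=32\gamma$. Since $12\gamma^2\le2^{4\gamma}$,

$$12k2^n\gamma^2\le R.\tag{23}$$

Suppose that a $k$-hop gain is safe on $\mathcal X/\gamma$. Fix an agent $i$ and a time $1\le t\le2^{n-1}$, and let $L=kt$. By (23), $6L\le R\le M$.

Define $z_j=y_j(t)-y_i(t)$ for $|j-i|\le L$. On each side, as far as the chain extends, continue $z$ linearly to zero at distance $2L$ from $i$, and set it to zero beyond. Then $\|z\|\le\gamma$.

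Some agent $j$ lies at distance $3L$ from $i$, and it has $(T^tz)_j=0$. Since $\|T^tz\|\le\gamma^2$,
$$|y_i(2t)-y_i(t)^2|=|(T^tz)_i|\le3L\gamma^2/R\le\tfrac18.$$
By (23), $\gamma\le R/8$ and $n\le M$, so Lemma 2 applies. It gives
$$2R=\frac{nR}{16\gamma}\le n\Big\lfloor\frac R{8\gamma}\Big\rfloor<M,$$
which is false. The safe fraction is therefore at most $1/\gamma\le72/\log_2(R/k)$. ∎
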